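# A Short Proof of Data-Algorithm Compatibility for Overparameterized Linear Regression

Claude

*Autonomous unpublished manuscript*

## Abstract

Xu, Teng, Yuan and Yao gave conditions under which the excess risk of gradient descent in overparameterized linear regression vanishes uniformly over a region of stopping times. Their proof uses several effective dimensions and imports the benign overfitting theorem. We give a short, self-contained proof of all three cases of their theorem. The two early stopping cases follow from a moment computation and the triangle inequality along the trajectory, and their spectral conditions turn out to be unnecessary. The case of unbounded time follows by dominating the risk with a quadratic form that commutes with the dynamics. Its only external inputs are the scalar Bernstein inequality and a net of the sphere. The same inputs also recover their time-variant risk bound.

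## 1 Introduction

An overparameterized model can generalize for a long stretch of training even when its final iterate does not. Xu, Teng, Yuan and Yao [1] describe this through *compatibility*, which asks that the largest excess risk over a region of iterations tend to zero in probability. Their main theorem concerns linear regression with $n$ samples, trained by gradient descent with learning rate $\lambda$. Under conditions on the covariance spectrum, the region runs from $\omega(1/\lambda)$ to $o(n/\lambda)$. Under the benign overfitting conditions, it runs to infinity.

Most of their proof is spent on the variance. It splits both the population and the empirical spectrum, compares four effective dimensions, and relies on several results of Bartlett, Long, Lugosi and Tsigler [2], including the main theorem of that paper. Later work gives sharper risk bounds through further spectral analysis. This suggests a question:

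> *How much of this analysis does compatibility require?*

Very little is required. In the norm that defines the risk, the $j$-th step moves the noise part of the iterate by $O(\sqrt{\lambda/(nj)})$ in root mean square. The whole path up to time $t$ therefore has length $O(\sqrt{\lambda t/n})$, which settles the early stopping cases. For unbounded time, we bound the risk by a function of the Gram matrix. Gradient descent also acts through a function of that matrix, so time drops out of the estimate.

Our contributions are the following.

- We prove the main theorem of [1] without using any lemma of [1] or any result on benign overfitting or ridge regression.
- We remove its conditions on effective ranks and dimensions in the early stopping cases, including one that [1] conjectured to be needed.
- We control the supremum over time for the realized noise, as the definition demands. As a supplement, we reprove the time-variant bound of [1] with a smaller bias term.

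## 2 Related Works

**Early Stopping** is classically analyzed by viewing gradient descent as a spectral filter [7, 8]. Our scalar filter inequality and our Hilbert–Schmidt estimate for the sample covariance are standard in that literature. Our bias argument is that of [1], with this estimate replacing operator norm concentration. Mourtada and Rosasco [13] give an analysis of ridge regression that is elementary in a similar spirit.

**Instance-Wise Risk Bounds** for gradient descent were obtained by Zou et al. [9] under a Gaussian prior, and by Wu et al. [10] for a fixed target. They are the closest later results. They bound the risk averaged over the noise at a given time, and build on the ridge analysis of Tsigler and Bartlett [3]. In particular, [10] already implies consistency at a single time in the early stopping region without the spectral conditions of [1]. More general spectral filters are treated in [11, 12]. These works aim at sharp rates, which we do not.

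**Benign Overfitting** was characterized in [2]. We borrow the picture developed in [3, 4] and by Lecué and Shang [5]: the leading features form a near isometry, and the remaining features add nearly a multiple of the identity to the Gram matrix. What we add is a direct passage from these two facts to a bound on the whole trajectory. For Gaussian data, Zhou et al. [6] prove a related uniform statement along the ridge path. Reformulations of the benign conditions related to the one we use appear in [16].

## 3 Preliminaries

### 3.1 Notations

We write $\|\cdot\|$ for the Euclidean or operator norm, $\|\cdot\|_F$ for the Hilbert–Schmidt norm, and $\|v\|_\Sigma^2=v^\top\Sigma v$. The dimension $p$ may be infinite. The distribution, the dimension and the learning rate may all depend on $n$.

### 3.2 Definition of Compatibility

**Definition 3.1 (Compatibility [1]).** Suppose an algorithm produces iterates $\theta_t$ from $n$ independent samples, and let $R$ be the excess risk. The distribution and the algorithm are *compatible in the region* $T_n$ if $\sup_{t\in T_n}R(\theta_t)\to0$ in probability.

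The region $(\omega(1/\lambda),\infty)$ means $\{t\ge a_n\}$, for any integers $a_n$ with $\lambda a_n\to\infty$. The region $(\omega(1/\lambda),o(n/\lambda))$ means $\{a_n\le t\le b_n\}$, where in addition $\lambda b_n/n\to0$.

## 4 Analysis of Overparameterized Linear Regression with Gradient Descent

### 4.1 Preliminaries for Linear Regression

**Data Distribution.** Let $(x,y)\in\mathbb R^p\times\mathbb R$. We work in an eigenbasis of $\Sigma=\mathbb E[xx^\top]$, so that $\Sigma=\operatorname{diag}(\lambda_1,\lambda_2,\dots)$ with $\lambda_1\ge\lambda_2\ge\cdots$. Coordinates with $\lambda_i=0$ affect neither the data nor the risk, and can be ignored. Let $\theta^*$ minimize the population square loss. The excess risk is $R(\theta)=\frac12\|\theta-\theta^*\|_\Sigma^2$. Put

$$\tau=\operatorname{Tr}\Sigma,\qquad \rho_k=\sum_{i>k}\lambda_i .$$

The following assumptions are those of [1]. The constants $\sigma_x,\sigma_y$ do not depend on $n$.

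**Assumption 1.** We have $0<\tau=O(1)$ and $\|\theta^*\|=O(1)$. The coordinates of $\tilde x=\Sigma^{-1/2}x$ are independent, centered and $\sigma_x$-subgaussian.

**Assumption 2.** Given $x$, the noise $y-x^\top\theta^*$ is centered and $\sigma_y$-subgaussian.

**Training Set.** Let $X\in\mathbb R^{n\times p}$ be the feature matrix and $Y=X\theta^*+\varepsilon$ the response vector. Write $\hat\Sigma=X^\top X/n$ and $K=XX^\top$.

**Algorithm.** Gradient descent starts at $\theta_0=0$ and iterates

$$\theta_{t+1}=\theta_t-\frac\lambda nX^\top(X\theta_t-Y).$$

We take a learning rate $\lambda>0$ with

$$\lambda\tau=O(1),\qquad \limsup_{n\to\infty}\lambda\|\Sigma\|<2. \tag{1}$$

The hypothesis $\lambda=O(1/\tau)$ of [1] is used there in the form $\lambda\le1/(C\tau)$ for a large constant $C$; see their Theorem 5.1 and Corollary A.1. Condition (1) is weaker, since it allows every $\lambda\le1/\tau$. The constant $2$ cannot be increased (Appendix B.2).

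**Effective Ranks and Effective Dimensions.** For constants $c_0,c_1>0$, define

$$r(\Sigma)=\frac{\tau}{\lambda_1},\qquad R_k(\Sigma)=\frac{\rho_k^2}{\sum_{i>k}\lambda_i^2},$$

$$k_0=\min\{l\ge0:n\lambda_{l+1}\le c_0\rho_l\},\qquad k_1=\min\{l\ge0:n\lambda_{l+1}\le c_1\tau\}.$$

### 4.2 Main Theorem

**Theorem 4.1.** *Suppose that Assumptions 1 and 2 and condition (1) hold.*

1. *If $k_0=o(n)$ and $R_{k_0}(\Sigma)=\omega(n)$, then compatibility holds in the region $(\omega(1/\lambda),\infty)$.*
2. *With no further condition, compatibility holds in the region $(\omega(1/\lambda),o(n/\lambda))$.*

Section 5 outlines the argument, and Appendices A.1–A.5 contain the complete proof.

**Comparison with the Original Statement.** Theorem 4.1 contains all three cases of [1, Theorem 4.1].

- Their first case is part 1 with the extra hypothesis $r(\Sigma)=o(n)$.
- Their second case is part 2 with the extra hypotheses $k_0=O(n)$, $k_1=o(n)$ and $r(\Sigma)=o(n)$.
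- Their third case is part 2 for a fixed covariance with $p=\infty$ and $k_0=O(n)$.

They also assume that $X$ has rank $n$ almost surely, and conjecture that $k_0=O(n)$ cannot be dropped in general. Part 2 shows that it can always be dropped.

**Example 4.1.** Take Gaussian features with $\lambda_i=2^{-i}$. Then $\rho_l=2\lambda_{l+1}$ for every $l$, so $k_0=\infty$ once $n>2c_0$. None of the three original cases applies, but part 2 does.

## 5 Proof Sketch and Techniques

### 5.1 The Bias

Let $A=I-\lambda\hat\Sigma$. The update reads $\theta_{t+1}-\theta^*=A(\theta_t-\theta^*)+\frac\lambda nX^\top\varepsilon$. Hence $\theta_t-\theta^*=v_t-A^t\theta^*$, and

$$R(\theta_t)\le\|A^t\theta^*\|_\Sigma^2+\|v_t\|_\Sigma^2,\qquad\text{where}\quad v_t=\frac\lambda n\sum_{j=0}^{t-1}A^jX^\top\varepsilon. \tag{2}$$

Fix a constant $\gamma>0$ with $\limsup\lambda\|\Sigma\|<2-\gamma$, and define the event

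$$\mathcal E=\{\lambda\|\hat\Sigma\|\le2-\gamma\}.$$

The next three lemmas are stated under the common hypotheses of Theorem 4.1.

**Lemma 5.1 (Bias).** *We have $\Pr(\mathcal E)\to1$. If $\lambda a_n\to\infty$, then $\sup_{t\ge a_n}\|A^t\theta^*\|_\Sigma\to0$ in probability.*

### 5.2 The Variance

In the early stopping region we bound the length of the path $v_0,v_1,\dots,v_b$. This controls all of its points at once.

**Lemma 5.2 (Finite Time).** *On $\mathcal E$, for every integer $b\ge1$,*

$$\mathbb E\Big[\max_{t\le b}\|v_t\|_\Sigma^2\,\Big|\,X\Big]\le\frac{4\sigma_y^2\tau}{\gamma}\cdot\frac{\lambda b}{n}.$$

For unbounded time, the obstacle is that $\Sigma$ need not commute with $A$. We replace the form $\alpha\mapsto\|X^\top\alpha\|_\Sigma^2$ by a larger one whose matrix is a quadratic polynomial in $K$. This gives an upper bound on $\|v_t\|_\Sigma$ in which $t$ does not appear.

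**Lemma 5.3 (Unbounded Time).** *If $k_0=o(n)$ and $R_{k_0}(\Sigma)=\omega(n)$, then $\sup_{t\ge0}\|v_t\|_\Sigma\to0$ in probability.*

### 5.3 A Time Variant Bound

The proof in [1] passes through a quantitative bound, their Theorem 5.1. Our proof of Theorem 4.1 does not use it, but the same tools recover it (Appendix A.6). Fix a constant $c_2>0$, and for $h>0$ put

$$k_2(h)=\min\{l\ge0:\rho_l+n\lambda_{l+1}\le c_2h\tau\}.$$

**Theorem 5.1.** *Suppose that Assumptions 1 and 2 hold and that $X$ has rank $n$ almost surely. There is a constant $C=C(\sigma_x)$ with the following property. Let $0<\delta\le\frac12$, $\log(1/\delta)\le n/C$ and $0<\lambda\le1/(C\tau)$. With probability at least $1-\delta$, simultaneously for all $t\ge1$ and $h>0$,*

$$R(\theta_t)\lesssim\|\theta^*\|^2\Big(\frac1{\lambda t}+\frac\tau n\Big)+\sigma_y^2\log\frac1\delta\,\bigg(\frac{k_1}n+\frac{k_2(h)}{hn}+h\Big(\frac{\lambda t\tau}n\Big)^2\bigg).$$

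*The implied constant depends only on $\sigma_x,c_1,c_2$.*

Taking $h$ to be the function $c(t,n)$ of [1] gives their variance term. Since $\tau/n=\|\Sigma\|r(\Sigma)/n$, the bias term is at most theirs. No condition on $k_0$ is needed. The restriction $\delta\le\frac12$ only keeps $\log(1/\delta)$ away from zero.

## 6 Conclusion

Compatibility up to time $o(n/\lambda)$ holds because the noise part of the trajectory is short, whatever the shape of the spectrum. The spectrum matters for consistency only at later times. There, a single comparison of quadratic forms treats all iterates together, and the interpolating solution needs no separate analysis.

## References

[1] J. Xu, J. Teng, Y. Yuan, A. C.-C. Yao. Towards data-algorithm dependent generalization: a case study on overparameterized linear regression. NeurIPS, 2023. arXiv:2202.06054.

[2] P. L. Bartlett, P. M. Long, G. Lugosi, A. Tsigler. Benign overfitting in linear regression. *PNAS* 117, 2020.

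[3] A. Tsigler, P. L. Bartlett. Benign overfitting in ridge regression. *JMLR* 24, 2023.

[4] P. L. Bartlett, A. Montanari, A. Rakhlin. Deep learning: a statistical viewpoint. *Acta Numerica* 30, 2021.

[5] G. Lecué, Z. Shang. A geometrical viewpoint on the benign overfitting property of the minimum $\ell_2$-norm interpolant estimator and its universality. arXiv:2203.05873.

[6] L. Zhou, F. Koehler, D. J. Sutherland, N. Srebro. Optimistic rates: a unifying theory for interpolation learning and regularization in linear regression. arXiv:2112.04470.

[7] Y. Yao, L. Rosasco, A. Caponnetto. On early stopping in gradient descent learning. *Constructive Approximation* 26, 2007.

[8] J. Lin, L. Rosasco. Optimal rates for multi-pass stochastic gradient methods. *JMLR* 18, 2017.

[9] D. Zou, J. Wu, V. Braverman, Q. Gu, S. M. Kakade. Risk bounds of multi-pass SGD for least squares in the interpolation regime. NeurIPS, 2022. arXiv:2203.03159.

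[10] J. Wu, P. L. Bartlett, S. M. Kakade, J. D. Lee, B. Yu. Risk comparisons in linear regression: implicit regularization dominates explicit regularization. COLT, 2026. arXiv:2509.17251.

[11] G. Lecué, Z. Li, Z. Shang. Sharp convergence rates for spectral methods via the feature space decomposition method. arXiv:2512.14473.

[12] J. Kim, H. Fu, P. Bartlett, J. D. Lee, J. Wu. Principal component regression dominates all monotone spectral filters for linear regression. arXiv:2609.39440.

[13] J. Mourtada, L. Rosasco. An elementary analysis of ridge regression with random design. arXiv:2203.08564.

[14] D. Hsu, S. M. Kakade, T. Zhang. Random design analysis of ridge regression. arXiv:1106.2363.

[15] R. Vershynin. *High-Dimensional Probability*. Cambridge University Press, 2018.

[16] L. Zhou, J. B. Simon, G. Vardi, N. Srebro. An agnostic view on the cost of overfitting in (kernel) ridge regression. ICLR, 2024.

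# Supplementary Materials

## A Proofs for the Main Results

### A.1 Preliminaries

Given $X$, the entries of $\varepsilon$ are independent and centered, with variances at most $\sigma_y^2$. So for any matrix $M$ determined by $X$,

$$\mathbb E\big[\|M\varepsilon\|^2\mid X\big]\le\sigma_y^2\|M\|_F^2. \tag{3}$$

Let $s\in[0,2-\gamma]$ and $q=(1-s)^2\in[0,1]$. Then $\gamma s\le s(2-s)=1-q$, and $(t+1)(1-q)q^t\le(1-q)\sum_{j=0}^tq^j\le1$. Applying this to the eigenvalues $s$ of $\lambda\hat\Sigma$ shows that, on $\mathcal E$,

$$\|A\|\le1,\qquad\|\hat\Sigma A^{2t}\|\le\frac1{\gamma\lambda(t+1)}\quad\text{for all }t\ge0. \tag{4}$$

### A.2 Proof for the Bias Upper Bound

*Proof of Lemma 5.1.* Let $D=\|\hat\Sigma-\Sigma\|$. The samples are independent and $\mathbb E\tilde x_i^4\le16\sigma_x^4$, so

$$\mathbb ED^2\le\mathbb E\|\hat\Sigma-\Sigma\|_F^2\le\frac{\mathbb E\|x\|^4}n=\frac1n\sum_{i,j}\lambda_i\lambda_j\,\mathbb E[\tilde x_i^2\tilde x_j^2]\le\frac{16\sigma_x^4\tau^2}n.$$

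Since $\tau$ and $\lambda\tau$ are bounded, both $D$ and $\lambda D$ tend to zero in probability. In particular $\Pr(\mathcal E)\to1$. On $\mathcal E$, the inequality $\Sigma\preceq\hat\Sigma+DI$ and (4) give

$$\sup_{t\ge a_n}\|A^t\theta^*\|_\Sigma^2\le\|\theta^*\|^2\Big(\frac1{\gamma\lambda a_n}+D\Big),$$

which tends to zero in probability. ∎

### A.3 Proof for the Variance Upper Bound: Finite Time

*Proof of Lemma 5.2.* We have $v_{j+1}-v_j=\frac\lambda nA^jX^\top\varepsilon$. By (3) and (4),

$$\mathbb E\big[\|v_{j+1}-v_j\|_\Sigma^2\mid X\big]\le\frac{\sigma_y^2\lambda^2}n\operatorname{Tr}\big(\Sigma\,\hat\Sigma A^{2j}\big)\le\frac{\sigma_y^2\lambda\tau}{\gamma n(j+1)}.$$

Since $v_0=0$, we have $\max_{t\le b}\|v_t\|_\Sigma\le\sum_{j<b}\|v_{j+1}-v_j\|_\Sigma$. The claim follows from the triangle inequality in conditional $L^2$ and the bound $\sum_{j<b}(j+1)^{-1/2}\le2\sqrt b$. ∎

### A.4 Proof for the Variance Upper Bound: Unbounded Time

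We use two textbook facts.

**Bernstein's inequality** [15, Theorem 2.8.2 and Section 2.7]. Let $g_i$ be independent $\sigma_x$-subgaussian variables with $\mathbb Eg_i^2=1$. Let $0\le w_i\le w$ and $W=\sum_iw_i\in(0,\infty)$. There is $c=c(\sigma_x)>0$ such that, for all $s>0$,

$$\Pr\Big(\Big|\sum_iw_ig_i^2-W\Big|>s\Big)\le2\exp\Big(-\frac cw\min\Big\{\frac{s^2}W,s\Big\}\Big).$$

The case of infinite sums follows by taking limits.

**Nets** [15, Corollary 4.2.13 and Section 4.4.1]. There is a set $\mathcal N$ of at most $9^d$ unit vectors in $\mathbb R^d$ such that $\|S\|\le2\max_{u\in\mathcal N}|u^\top Su|$ for every symmetric matrix $S$.

Let $z_i\in\mathbb R^d$ be vectors whose entries are all independent, centered, $\sigma_x$-subgaussian and of variance one. Apply Bernstein's inequality to $g_i=u^\top z_i$ and take a union bound over $u\in\mathcal N$. After decreasing $c$, this gives the standard estimate

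$$\Pr\Big(\Big\|\sum_iw_iz_iz_i^\top-WI\Big\|>s\Big)\le2\cdot9^d\exp\Big(-\frac cw\min\Big\{\frac{s^2}W,s\Big\}\Big). \tag{5}$$

Subscripts $\le k$ and $>k$ select feature coordinates. Thus $K=K_{\le k}+K_{>k}$, where $K_{\le k}=X_{\le k}X_{\le k}^\top$ has rank at most $k$. Moreover $K_{>k}=\sum_{i>k}\lambda_iz_iz_i^\top$, where $z_i$ is the $i$-th column of $Z=X\Sigma^{-1/2}$.

*Proof of Lemma 5.3.* Throughout, $n$ is large.

**Choosing the split.** Let $\zeta=(n/R_{k_0}(\Sigma))^{1/4}\to0$ and $k=k_0+\lceil\zeta n\rceil=o(n)$. By monotonicity of the eigenvalues and Cauchy–Schwarz,

$$\zeta n\lambda_{k+1}\le\sum_{k_0<i\le k}\lambda_i\le\Big(n\sum_{i>k_0}\lambda_i^2\Big)^{1/2}=\zeta^2\rho_{k_0}.$$

So $\rho:=\rho_k\ge(1-\zeta^2)\rho_{k_0}>0$ and $n\lambda_{k+1}\le\zeta\rho_{k_0}$. Hence $\eta:=(n\lambda_{k+1}/\rho)^{1/3}\to0$, and we may assume $\eta\le\frac12$.

Apply (5) to the rows of $Z_{\le k}$ with unit weights, and to the columns of $Z_{>k}$ with weights $\lambda_i$. We obtain

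$$Z_{\le k}^\top Z_{\le k}\succeq\frac n2I,\qquad\|K_{>k}-\rho I\|\le\eta\rho, \tag{6}$$

except with probability at most $2\cdot9^ke^{-cn/4}+2\cdot9^ne^{-cn/\eta}\to0$. Fix $X$ for which (6) and $\mathcal E$ hold.

**Dominating the risk.** By the first part of (6), every $v$ satisfies

$$n\|v\|_\Sigma^2\le2\|X_{\le k}v_{\le k}\|^2+n\lambda_{k+1}\|v_{>k}\|^2. \tag{7}$$

Take $v=X^\top\alpha$ with $\alpha\in\mathbb R^n$. Then

$$X_{\le k}v_{\le k}=(K-\rho I)\alpha-(K_{>k}-\rho I)\alpha,\qquad\|v_{>k}\|^2=\alpha^\top K_{>k}\alpha\le2\rho\|\alpha\|^2.$$

Since $n\lambda_{k+1}\le\eta^2\rho$, it follows that

$$n\|X^\top\alpha\|_\Sigma^2\le4\|(K-\rho I)\alpha\|^2+6\eta^2\rho^2\|\alpha\|^2. \tag{8}$$

**Removing time.** By (6), $K\succeq\frac\rho2I$. Using $A^jX^\top=X^\top(I-\frac\lambda nK)^j$ and summing the geometric series in (2) gives

$$v_t=X^\top K^{-1}F_t\varepsilon,\qquad F_t=I-\Big(I-\frac\lambda nK\Big)^t. \tag{9}$$

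The matrix $F_t$ commutes with $K$, and $\|F_t\|\le2$ on $\mathcal E$. Put $M=I-\rho K^{-1}$. For $\alpha=K^{-1}F_t\varepsilon$ we have $(K-\rho I)\alpha=F_tM\varepsilon$ and $\rho\|\alpha\|\le4\|\varepsilon\|$. So (8) yields

$$n\sup_{t\ge0}\|v_t\|_\Sigma^2\le16\|M\varepsilon\|^2+96\eta^2\|\varepsilon\|^2.$$

The matrix $K-K_{>k}$ is positive semidefinite of rank at most $k$. By (6) and the min-max principle, all but at most $k$ eigenvalues of $K$ lie within $\eta\rho$ of $\rho$. The corresponding eigenvalues of $M$ have modulus at most $2\eta$, and the others have modulus at most $1$. Thus $\|M\|_F^2\le k+4\eta^2n$, and (3) gives

$$\mathbb E\Big[\sup_{t\ge0}\|v_t\|_\Sigma^2\,\Big|\,X\Big]\le\sigma_y^2\Big(\frac{16k}n+160\eta^2\Big)\to0.$$

This holds on a set of $X$ whose probability tends to one, so Markov's inequality finishes the proof. ∎

### A.5 Proof of Compatibility Results

*Proof of Theorem 4.1.* By Lemma 5.1, the first term of (2) tends to zero in probability, uniformly over $t\ge a_n$. For part 1, Lemma 5.3 handles the second term. For part 2, Lemma 5.2 and Markov's inequality give, for every $s>0$,

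$$\Pr\Big(\max_{t\le b_n}\|v_t\|_\Sigma^2>s\Big)\le\Pr(\mathcal E^c)+\frac{4\sigma_y^2\tau}{\gamma s}\cdot\frac{\lambda b_n}n\to0.\qquad∎$$

### A.6 Proof of the Time Variant Bound

This subsection is not needed for Theorem 4.1. Inequality (11) below is a regularized covariance comparison of the kind common in ridge regression, for example in [14].

*Proof of Theorem 5.1.* Let $\mu_1\ge\dots\ge\mu_n>0$ be the eigenvalues of $K$, with orthonormal eigenvectors $u_j$.

**The features.** For each $0\le l<n$, apply (5) to $K_{>l}$ with $s=\rho_l+4n\lambda_{l+1}/c$. With the min-max principle, this gives

$$\mu_{l+1}\le\|K_{>l}\|\lesssim\rho_l+n\lambda_{l+1}\qquad(0\le l<n), \tag{10}$$

except with probability at most $2ne^{-n}$.

Now take $k=\lfloor\min\{c,1\}n/20\rfloor$. The first part of (6), and hence (7), fails with probability at most $2\cdot9^ke^{-cn/4}\le2e^{-cn/8}$. For large $C$, the two failure probabilities sum to at most $\delta/2$. Fix $X$ satisfying (7) and (10).

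We have $n\lambda_{k+1}\le n\tau/(k+1)\lesssim\tau$, and so $\|X_{>k}\|^2=\|K_{>k}\|\lesssim\tau$. Substituting $X_{\le k}v_{\le k}=Xv-X_{>k}v_{>k}$ in (7) gives

$$n\|v\|_\Sigma^2\lesssim\|Xv\|^2+\tau\|v\|^2\qquad\text{for all }v. \tag{11}$$

By (10) with $l=0$, we have $\lambda\|\hat\Sigma\|\le1$ when $C$ is large. So (4) holds with $\gamma=1$, and (11) gives

$$\|A^t\theta^*\|_\Sigma^2\lesssim\|\theta^*\|^2\Big(\frac1{\lambda t}+\frac\tau n\Big).$$

**The noise.** Put $\xi_j=u_j^\top\varepsilon$. Given $X$, the inner product of $\xi=(\xi_1,\dots,\xi_m)$ with any unit vector is $\sigma_y$-subgaussian. Applying the net to $S=\xi\xi^\top$ gives

$$\Pr\Big(\sum_{j\le m}\xi_j^2>s\,\Big|\,X\Big)\le2\cdot9^me^{-s/(4\sigma_y^2)}.$$

Take $s=4\sigma_y^2m\log(54/\delta)$, and note that $\sum_{m\ge1}2(\delta/6)^m\le\delta/2$. With conditional probability at least $1-\delta/2$, therefore,

$$\sum_{j\le m}\xi_j^2\lesssim\sigma_y^2\,m\log\frac1\delta\qquad\text{for all }m\le n. \tag{12}$$

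**Combining the estimates.** None of these events involves $t$ or $h$. Let $\beta=\lambda t\tau/n$. By Bernoulli's inequality, the eigenvalues $f_j$ of $F_t$ satisfy $0\le f_j\le\min\{1,\beta\mu_j/\tau\}$. By (9) and (11),

$$n\|v_t\|_\Sigma^2\lesssim\sum_{j=1}^n\Big(f_j^2+\frac{\tau f_j^2}{\mu_j}\Big)\xi_j^2.$$

We bound the coefficients as follows.

- For every $j$, we have $f_j^2\le1$ and $\tau f_j^2/\mu_j\le\beta\le h^{-1}+h\beta^2$.
- For $j>k_1$, (10) gives $\mu_j\lesssim\tau$, so $f_j^2\lesssim\tau f_j^2/\mu_j$.
- For $j>k_2(h)$, (10) gives $\mu_j\lesssim h\tau$, so $\tau f_j^2/\mu_j\le\beta^2\mu_j/\tau\lesssim h\beta^2$.

The $j$-th coefficient is therefore at most a constant times

$$\mathbf 1\{j\le k_1\}+h^{-1}\mathbf 1\{j\le k_2(h)\}+h\beta^2.$$

Summing with (12) gives the stated variance term, and (2) completes the proof. ∎

## B Comparisons and Discussions

### B.1 Comparison with the Original Proof

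| Step | Proof in [1] | Proof of Theorem 4.1 here |
|---|---|---|
| Stability and bias | Operator norm bounds from [2] | One Hilbert–Schmidt moment |
| Variance before $n/\lambda$ | Two spectral splits, four effective dimensions, and estimates from [2] | Sum of the step lengths |
| Fixed covariance | A separate lemma showing $k_1=o(n)$ | No separate case |
| Variance at all times | The main theorem of [2] | Inequality (8) |
| Noise | A tail bound for quadratic forms | Identity-free moment bound (3) and Markov's inequality |

The proofs also differ in how they treat the supremum over time. Lemma A.4 of [1] applies a tail bound to a quadratic form in $\varepsilon$ whose matrix depends on $t$, so a further argument is needed to cover all times on one event. The first case in [1] also appeals to growth of the variance with $t$. The trace of that matrix does grow, but the realized value $\|v_t\|_\Sigma^2$ need not. Our variance bounds take the supremum before the expectation, so neither issue arises.

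### B.2 Discussion of the Assumptions

**Moments.** The proof of part 2 uses neither independence of the coordinates nor subgaussian tails. Besides (1) and the bounds on $\tau$ and $\|\theta^*\|$, it needs only $\mathbb E\|x\|^4=O(\tau^2)$ and conditionally centered noise of bounded conditional variance.

**The learning rate.** The constant in $\lambda=O(1/\tau)$ cannot be arbitrary. Fix a noiseless distribution with $\theta^*=e_1$, and fix $\lambda>2/\lambda_1$. Then $e_1^\top Ae_1\to1-\lambda\lambda_1<-1$ in probability. With probability tending to one, Jensen's inequality gives $e_1^\top A^te_1\ge(e_1^\top Ae_1)^t\ge1$ for every even $t$, and hence $R(\theta_t)\ge\lambda_1/2$. So the constant $2$ in (1) is the largest possible.
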